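# A Sharp Unique-Games Threshold for Marginal Inference in the Non-Negative Deconvolutional Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Deconvolutional Generative Model (DGM) of Nguyen et al., a convolutional neural network (CNN) maximizes the model's score exactly over the latent rendering paths, provided the intermediate images are non-negative. Bayesian inference needs a sum over these paths. Using the maximum instead costs up to $\log|\mathcal L|$, where $|\mathcal L|$ is the number of paths. We study how much of this error efficient computation can remove. For the same score, at fixed depth $L\ge2$ and with pooling windows of fixed size $q\ge4$ in every layer, we give a polynomial-time algorithm with error at most $(1-q^{1-L})\log|\mathcal L|+1$. The guarantee covers the log-partition function, the class log-odds, and posterior sampling in Kullback–Leibler divergence. Assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$, the constant $1-q^{1-L}$ is optimal for all three tasks when the windows are square, already for convolutional models with zero biases. Under these assumptions, the best worst-case guarantee with $2\times2$ pooling improves on that of the CNN by the fraction $4^{1-L}$.

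***Keywords:*** neural nets, generative models, variational inference, partition function, hardness of approximation

## 1 Introduction

A generative classifier should weigh each class by the total probability of all the ways it could have produced the image. This sum is often replaced by its largest term. The DGM of Nguyen, Ho, Patel, Anandkumar, Jordan and Baraniuk [1] gives the shortcut an architectural meaning. Its latent variables are ReLU switches and pooling positions. When its intermediate images are non-negative, one forward pass of a CNN finds the largest term.

The shortcut is paid for by an elementary inequality. If $E(z)$ is the score of a latent configuration $z\in\mathcal L$, then

$$\max_z E(z)\ \le\ \log\sum_z e^{E(z)}\ \le\ \max_z E(z)+\log|\mathcal L|. \tag{1}$$

This is the origin of the term $\log|\mathcal L|$ in the comparison of cross-entropy with the full posterior [1, Theorem D.1]. The same term appears in the tractable form of Rendering Path Normalization (RPN) [1, Theorem B.4].

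Inequality (1) uses nothing about the model, and $\log|\mathcal L|$ is proportional to the number of neurons. One might expect far better from a model with enough structure for exact maximization. Nguyen et al. also ask for efficient Expectation-Maximization at non-vanishing noise, where the E-step needs the sum. We therefore ask: *how much better than the CNN can any polynomial-time inference procedure be?*

**Contribution 1 – An algorithm that improves on the CNN:** For non-negative DGMs of fixed depth $L\ge2$ and pooling size $q\ge4$, we reduce the error in (1) to $(1-q^{1-L})\log|\mathcal L|+1$. The bound is uniform in the weights, the image and the noise level. The algorithm rounds a convex relaxation to a product distribution, using a scheduling rule that preserves entropy.

**Contribution 2 – A matching lower bound:** Under the Unique Games Conjecture (UGC) and $\mathrm{NP}\neq\mathrm{RP}$, no smaller constant is possible for square pooling windows. The hard models are ordinary convolutional DGMs with shared filters and zero biases. Without the UGC, we obtain the constant $1-1/(q^{L-1}-1)$ for models whose templates may depend arbitrarily on the pooling position.

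**Contribution 3 – Consequences for generation and learning:** Under the same assumptions, these lower bounds apply to evaluating RPN, to sampling the DGM prior, and to inference with the full Gaussian likelihood. All are worst-case statements.

**Notation:** Logarithms are natural and $[q]=\{1,\dots,q\}$. We write $H$ for entropy, $\mathrm{KL}$ for Kullback–Leibler divergence, and $\langle\cdot,\cdot\rangle$ for the dot product. Throughout, $k=q^{L-1}$.

## 2 Related Work

**Probabilistic Interpretations of CNNs:** The DGM extends the Deep Rendering Model [2] by making the latent variables dependent. Both works derive CNNs by max-marginalization. Hertrich and Loho [3] study non-negative maxout networks through extended formulations, which also concern maximization. We know of no earlier uniform improvement of (1) for this model, and no earlier lower bound on such improvements.

**Variational Inference with Guarantees:** Li and Risteski [4] round convex relaxations to high-entropy distributions, and we follow this strategy. Their guarantees, and those of Jain, Koehler and Risteski [5] and Cosson and Shah [6], are multiplicative in the log-partition function or grow with the weights. Such bounds do not improve (1) uniformly. Djolonga and Krause [7] bound partition functions using submodularity, as we do in the bottom layer.

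Threshold rounding of a Lovász extension is standard in submodular covering [8]. We also borrow two ideas from Markov decision processes: the performance-difference identity [9], and averaging a history-dependent policy into a memoryless one [10]. The new step is a rounding rule that loses only a factor $q$ per layer while retaining enough entropy.

**Hardness of Approximation:** Approximate inference is hard in general [11]. Sly and Sun [12] rule out additive error $cn$ in the log-partition function of certain $n$-spin systems, for a small unspecified $c$. We identify the constant, in a model whose maximization problem is easy.

Turning an optimization gap into an entropy gap by replication is classical [13]. Our reduction from Unique Games [14] is a folded version of the subcube test of Bansal and Khot [15] and Svensson [16]. We analyze it by the Russo–Friedgut method of Dinur and Safra [17] and Khot and Regev [18].

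A proof of the UGC has recently been announced [19]. We keep the hypothesis explicit. Our UGC-free bound uses hypergraph vertex cover. Karthik and Minzer [20] have improved the known hardness ratio for that problem. We need the position of the gap as well as its ratio, and use the form stated in [21].

## 3 Marginal Inference in the Deconvolutional Generative Model

We first recall the model and then define the inference tasks.

### 3.1 Generative Model

**Definition 3.1 (DGM).** Layer $\ell\in[L]$ has a set $\mathcal P(\ell)$ of units, and there are $N$ units in total. Unit $p$ has a state $z_p=(s_p,t_p)\in\mathcal A=\{0,1\}\times[q]$, consisting of a switch and a translation. A *rendering path* is a configuration $z\in\mathcal L=\mathcal A^N$, so $\log|\mathcal L|=N\log(2q)$. Given a class $y$, the intermediate images are

$$h(L)=\mu(y),\qquad h(\ell-1)=\sum_{p\in\mathcal P(\ell)}s_p\,h_p\,\Gamma_{p,t_p}.$$

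Here $h_p$, the *intensity* of $p$, is the corresponding entry of $h(\ell)$, and $\Gamma_{p,t}$ is the translated template. The score of $z$ for an image $x$ is

$$E_y(z)=\frac{\langle h(0),x\rangle+\eta(y,z)}{\sigma^2},\qquad \eta(y,z)=\sum_p s_p\,h_p\,b_{p,t_p}.$$

The DGM is *non-negative* if $\mu(y)\ge0$ and $\Gamma_{p,t}\ge0$ in layers $2,\dots,L$. The biases, the image and the layer-1 templates may have any sign. This is the assumption of [1] that $h(\ell)\ge0$ for all $\ell\ge1$ and all $y,z$. To see this, switch on a single unit of a layer. Units that never receive intensity do not affect the model.

The DGM is *convolutional* if $q=r^2$ and its units are pairs $(c,i)$ of a channel and a position. The template $\Gamma_{(c,i),t}$ is then the filter of channel $c$, placed with its corner at $ri+t$ for $t\in\{0,\dots,r-1\}^2$ and padded with zeros. Each map is just large enough to hold all placements from the layer above. Our algorithm does not need this structure, and our main lower bound respects it.

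### 3.2 Inference

Define

$$\Phi_y=\log\sum_z e^{E_y(z)},\qquad P_y(z)=e^{E_y(z)-\Phi_y},\qquad E_y^*=\max_zE_y(z).$$

Following [1, Appendix C], the posterior is $p(y,z\mid x)\propto\pi_ye^{E_y(z)}$, where $\pi_y$ is the class weight. At $x=0$, the distribution $P_y$ is the DGM prior and $\Phi_y$ is the normalizer in RPN.

The score omits the term $-\|h(0)\|^2/(2\sigma^2)$ of the Gaussian likelihood, which [1] removes by a constant-norm assumption. Section 4 explains what happens when this term is restored.

We consider three tasks, each with an error $\Delta$.

1. **Evidence:** output $\widehat\Phi_y$ with $\widehat\Phi_y\le\Phi_y\le\widehat\Phi_y+\Delta$.
2. **Log-odds:** estimate $\log\big(p(y\mid x)/p(y'\mid x)\big)$ within $\pm\Delta$.
3. **Sampling:** draw from a distribution $Q$ with $\mathrm{KL}(Q\|P_y)\le\Delta$.

The CNN of [1] starts from $\psi(0)=x$. For $p\in\mathcal P(\ell)$ it computes

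$$a_{p,t}=\langle\Gamma_{p,t},\psi(\ell-1)\rangle+b_{p,t},\qquad \psi_p=\max\{0,\max_ta_{p,t}\}.$$

Define the *regret* of a state by $g_p(s,t)=(\psi_p-s\,a_{p,t})/\sigma^2$. Regrets are non-negative, and every unit has a state of regret zero. The following form of [1, Theorem 3.2] will be useful.

**Lemma 3.2.** *In a non-negative DGM, $E_y^*=\langle\mu(y),\psi(L)\rangle/\sigma^2$, and*

$$R(z):=E_y^*-E_y(z)=\sum_p h_p\,g_p(z_p).$$

By (1), the CNN solves all three tasks with $\Delta=\log|\mathcal L|$. For the third task it uses the point mass at its maximizer.

## 4 Computational Guarantees and Limits

We state the two main results here. The proofs are in Appendices A and B. All inputs are rational.

**Theorem 4.1 (Upper bound).** *Fix $L\ge2$ and $q\ge4$. For non-negative DGMs, all three tasks can be solved in polynomial time with*

$$\Delta=(1-q^{1-L})\log|\mathcal L|+1.$$

*The estimates are deterministic, and the distribution in the third task is an explicitly computed product distribution.*

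**Algorithm 1: Improving on the CNN**

1. Run the CNN and compute the regrets $g_p$.
2. Minimize the convex function (3) of Appendix A.
3. Round the solution to product distributions $Q^\tau$, $\tau\in[0,1)$. Only polynomially many are distinct.
4. Among these and the CNN's point mass, return the $Q$ with the largest value of $H(Q)+\mathbb E_QE_y$. Use that value as $\widehat\Phi_y$.

Suppose the Gaussian term is restored and $M_1\le\|h(0)\|\le M_2$. All scores then change by amounts in an interval of length $(M_2^2-M_1^2)/(2\sigma^2)$, so $\Delta$ increases by at most this length. The same charge appears in [1, Theorem D.5].

**Theorem 4.2 (Lower bound).** *Fix $L\ge2$, $q\ge4$ and $\varepsilon>0$, and assume $\mathrm{NP}\ne\mathrm{RP}$. Consider non-negative DGMs with two classes, zero biases and $\sigma=1$.*

*(a) Assume the UGC, and let $q=r^2$. None of the three tasks has a randomized polynomial-time algorithm with*

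$$\Delta=(1-q^{1-L}-\varepsilon)\log|\mathcal L|,$$

*even for convolutional DGMs.*

*(b) Without the UGC, and without the convolutional restriction, the same holds with*

$$\Delta=\Big(1-\frac1{q^{L-1}-1}-\varepsilon\Big)\log|\mathcal L|.$$

*(c) Both statements remain true when the Gaussian term is restored. For tasks 1 and 3, they also hold for the prior, that is, at $x=0$, if translation-dependent biases are allowed in layer 1.*

Under the assumptions of part (a), these theorems have three consequences.

1. The optimal coefficient of $\log|\mathcal L|$ is exactly $1-q^{1-L}$. With $2\times2$ pooling it is $3/4$ at depth two, $15/16$ at depth three and $255/256$ at depth five.
2. No coefficient below one works at all depths. In this sense the bound (1), attained by a single forward pass, is best possible.
3. Algorithm 1 of [1] draws the latent variables by Markov chain Monte Carlo. In the worst case, no polynomial-time sampler comes close to the prior in KL divergence. The same is true of the posterior in the E-step.

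The constant has a simple source. Intensity leaving a top unit can be routed in $q^{L-1}$ ways. A bottom unit that receives none is free and contributes entropy $\log(2q)$. In the hard models the CNN is indifferent among all routings, whereas the sum is dominated by those that leave many units free. It is hard to tell whether the best routing touches a fraction $q^{1-L}$ of the units or nearly all of them.

## 5 Discussion

Non-negativity makes maximization in the DGM easy. Under the stated complexity assumptions, it gives only a small further advantage for summation, and this advantage decays exponentially with depth. Several questions remain open.

- Theorem 4.1 needs $q\ge4$ in every layer. This includes every two-dimensional pooling window, but not layers without pooling.
- The hard images are not typical draws from their models. Inference on typical images, or with trained weights, may be much easier.
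- The relaxation has $(qN)^{O(L)}$ variables. It would be useful to obtain the same guarantee at the cost of a few forward and backward passes.

# Supplementary Material

## Appendix A

This appendix proves Lemma 3.2 and Theorem 4.1. We fix a class and drop the index $y$. Put

$$H_0=\log|\mathcal L|,\qquad S=\Phi-E^*=\log\sum_ze^{-R(z)},\qquad \mathcal F(Q)=H(Q)-\mathbb E_QR.$$

For every distribution $Q$ on $\mathcal L$,

$$\mathrm{KL}(Q\|P)=S-\mathcal F(Q). \tag{2}$$

Units in layer 1 are called *bottom* units, and the others are called *upper* units. Let $\mathsf u$ be the uniform distribution on $\mathcal A$. Put $\beta=\log(2q)/q$. Since $q\ge4$, we have $\beta\le\frac14\log8<0.52$.

### A.1 Proof of Lemma 3.2

By the definitions,

$$\sigma^2\sum_{p\in\mathcal P(\ell)}h_pg_p(z_p)=\langle h(\ell),\psi(\ell)\rangle-\langle h(\ell-1),\psi(\ell-1)\rangle-\sum_{p\in\mathcal P(\ell)}s_ph_pb_{p,t_p}.$$

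Summing over $\ell$ gives $\sum_ph_pg_p(z_p)=\langle\mu,\psi(L)\rangle/\sigma^2-E(z)$. The left side is non-negative. It vanishes when every unit takes a state of regret zero. ∎

### A.2 A Schedule that Preserves Entropy

For $t\in[q]$, define $\chi_t:\mathcal A\to\mathbb R$ by

$$\chi_t(1,t)=1,\qquad \chi_t(1,t')=-\tfrac1{q-1}\ \ (t'\ne t),\qquad \chi_t(0,\cdot)=-7.$$

Call a distribution $\alpha$ on $\mathcal A$ *balanced* if $\langle\alpha,\chi_t\rangle\le0$ for every $t$.

**Lemma A.1.** *For all $\alpha$ and $t$, we have $\mathrm{KL}(\alpha\|\mathsf u)\ge\beta+\frac12\langle\alpha,\chi_t\rangle$.*

*Proof.* The Gibbs variational inequality gives

$$\mathrm{KL}(\alpha\|\mathsf u)\ge\tfrac12\langle\alpha,\chi_t\rangle-\log\mathbb E_{\mathsf u}e^{\chi_t/2}.$$

Under $\mathsf u$ conditioned on $s=1$, the variable $\chi_t$ has mean zero and lies in $[-1,1]$. Hence

$$\mathbb E_{\mathsf u}e^{\chi_t/2}\le\tfrac12\big(e^{-7/2}+\cosh\tfrac12\big)<0.58<8^{-1/4}\le e^{-\beta}.\qquad∎$$

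**Lemma A.2.** *For every $\alpha$ there are distributions $Y^\theta_\alpha$ on $\mathcal A$, for $\theta\in[0,1)$, which are piecewise constant in $\theta$ with at most $q+1$ pieces and satisfy:*

1. *$\int_0^1Y^\theta_\alpha(1,t)\,d\theta=\alpha(1,t)$ for every $t$;*
2. *$Y^\theta_\alpha(1,t)>0$ implies $\theta<q\,\alpha(1,t)$;*
3. *if $\alpha$ is balanced, then $H(Y^\theta_\alpha)\ge\beta$ for every $\theta$.*

*Proof.* View $\theta$ as time and state $(1,t)$ as a job of size $\alpha(1,t)$, served at rate $Y^\theta_\alpha(1,t)$. Let $\alpha_0$ be the total mass of the off states. Let $\gamma$ be the difference between the two largest job sizes. There are three phases, each a possibly empty interval closed on the left and open on the right.

- While at least two jobs are unfinished, use the uniform distribution on the unfinished jobs.
- At most one job now remains, with remaining size $\gamma$. If $\gamma\le7\alpha_0$, serve it at rate $7/8$ and spread the other $1/8$ uniformly over the off states. This consumes off mass $\gamma/7\le\alpha_0$. If $\gamma>7\alpha_0$, serve it at rate one.
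- For the remaining time, use the uniform distribution on the off states.

Every job finishes by time one, which gives property 1. Every job is served at rate at least $1/q$ from time zero until it finishes, which gives property 2.

Now let $\alpha$ be balanced, and let $t$ index a largest job. The second-largest size is at least the mean size of the jobs other than $t$. Thus $\gamma-7\alpha_0\le\langle\alpha,\chi_t\rangle\le0$. The entropies in the three phases are therefore at least

$$\log2,\qquad \tfrac78\log\tfrac87+\tfrac18\log(8q)>0.54,\qquad \log q.$$

Each exceeds $\beta$. ∎

### A.3 The Convex Relaxation

A *chain* of depth $d\in\{0,\dots,L-1\}$ is a sequence $\omega=(p_0,t_0,\dots,p_{d-1},t_{d-1},p_d)$ with $p_i\in\mathcal P(L-i)$. We write $\omega\to p$ if $p_d=p$. The weight of the chain is

$$w_\omega=\mu_{p_0}\prod_{i<d}\Gamma_{p_i,t_i}(p_{i+1})\ge0.$$

The chain is *open* if $z_{p_i}=(1,t_i)$ for all $i<d$. Unrolling Definition 3.1 gives

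$$h_p=\sum_{\omega\to p}w_\omega\mathbf 1[\omega\text{ open}].$$

A *feasible point* $\xi$ assigns a mass $m_\omega$ to every chain. It also assigns a vector $\xi_\omega\in\mathbb R_{\ge0}^{\mathcal A}$ to every chain ending at an upper unit. The constraints are

$$m_\omega=1\ \text{ at depth }0,\qquad \sum_{a\in\mathcal A}\xi_\omega(a)=m_\omega,\qquad m_{(\omega,t,p')}=\xi_\omega(1,t).$$

For an upper unit $p$, set

$$K_p(\xi)=\max\Big\{0,\ \max_{\omega\to p,\ t}\big(\beta m_\omega+\tfrac12\langle\xi_\omega,\chi_t\rangle\big)\Big\},\qquad T_p(\xi)=\sum_{\omega\to p}w_\omega\langle\xi_\omega,g_p\rangle.$$

For a bottom unit $p$, set

$$\phi_p(h)=-\log\mathbb E_{a\sim\mathsf u}e^{-hg_p(a)},\qquad \widehat\phi_p(\xi)=\int_0^1\phi_p\Big(\sum_{\omega\to p}w_\omega\mathbf 1[m_\omega>\theta]\Big)d\theta.$$

On $[0,\infty)$, the function $\phi_p$ is concave and non-decreasing, with $\phi_p(0)=0$. It is at most $\log(2q)$, because some state has regret zero. The objective is

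$$C(\xi)=\sum_{p\text{ upper}}\big(K_p(\xi)+T_p(\xi)\big)+\sum_{p\text{ bottom}}\widehat\phi_p(\xi). \tag{3}$$

**Lemma A.3.** *The function $C$ is convex and piecewise linear, and $\min C\le H_0-S$.*

*Proof.* A concave function of a non-negatively weighted sum is a submodular set function, and $\widehat\phi_p$ is its Lovász extension. The Lovász extension of a submodular function is convex and piecewise linear, and it agrees with the set function on $0/1$ vectors [22]. The other terms of $C$ are maxima of linear functions. This proves the first claim.

Let $\nu$ be the marginal of $P$ on the upper units. Summing out the bottom units shows that $\nu$ has density $e^{H_0-S-V}$ with respect to the uniform distribution, where

$$V=\sum_{p\text{ upper}}h_pg_p(z_p)+\sum_{p\text{ bottom}}\phi_p(h_p).$$

Order the upper units from the top layer downward. Let $\nu_p$ be the conditional law of $z_p$ given the earlier states. Taking the expected log-density and applying the chain rule gives

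$$H_0-S=\sum_{p\text{ upper}}\mathbb E_\nu\mathrm{KL}(\nu_p\|\mathsf u)+\mathbb E_\nu V. \tag{4}$$

Take $m_\omega=\nu(\omega\text{ open})$ and $\xi_\omega(a)=\nu(\omega\text{ open},\,z_p=a)$ for $\omega\to p$. This point is feasible. Whether $\omega$ is open is determined by the states preceding $p$. Lemma A.1 and the non-negativity of KL therefore give

$$\mathbb E_\nu\mathrm{KL}(\nu_p\|\mathsf u)\ge\mathbb E_\nu\Big[\mathbf 1[\omega\text{ open}]\big(\beta+\tfrac12\langle\nu_p,\chi_t\rangle\big)\Big]=\beta m_\omega+\tfrac12\langle\xi_\omega,\chi_t\rangle.$$

So $K_p(\xi)\le\mathbb E_\nu\mathrm{KL}(\nu_p\|\mathsf u)$. Also $T_p(\xi)=\mathbb E_\nu[h_pg_p(z_p)]$. Finally, Jensen's inequality for the Lovász extension gives $\widehat\phi_p(\xi)\le\mathbb E_\nu\phi_p(h_p)$. Comparing with (4) proves the second claim. ∎

### A.4 Rounding

Fix a feasible $\xi$ and $\tau\in[0,1)$. Call a chain of depth $d$ *alive* if $\tau<q^dm_\omega$. For an alive chain ending at an upper unit, let

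$$Y_\omega=Y^\theta_\alpha,\qquad\text{where}\quad \alpha=\xi_\omega/m_\omega,\quad \theta=\tau/(q^dm_\omega).$$

Set $v_\omega=1$ at depth zero. Recursively, set $v_{(\omega,t,p')}=v_\omega Y_\omega(1,t)$ if $\omega$ is alive, and set it to zero otherwise.

By property 2 of Lemma A.2, $Y_\omega(1,t)>0$ implies $\tau<q^{d+1}\xi_\omega(1,t)$. This says that $(\omega,t,p')$ is alive. Hence

$$0\le v_\omega\le\mathbf 1[\omega\text{ alive}]. \tag{5}$$

Put $\bar h_p=\sum_{\omega\to p}w_\omega v_\omega$. Define $Q^\tau=\bigotimes_pQ_p$ by

$$Q_p=\frac1{\bar h_p}\sum_{\substack{\omega\to p\\ \text{alive}}}w_\omega v_\omega Y_\omega\quad(p\text{ upper}),\qquad Q_p(a)\propto e^{-\bar h_pg_p(a)}\quad(p\text{ bottom}).$$

If $\bar h_p=0$, take $Q_p=\mathsf u$.

**Lemma A.4.** $\displaystyle\int_0^1\mathcal F(Q^\tau)\,d\tau\ge q^{L-2}\big(H_0/k-C(\xi)\big).$

*Proof.* Under a product distribution, $h_p$ is independent of $z_p$. We claim that $\mathbb Eh_p=\bar h_p$. This holds in the top layer. If it holds in layer $\ell\ge2$, then for $p'\in\mathcal P(\ell-1)$,

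$$\mathbb Eh_{p'}=\sum_{p\in\mathcal P(\ell)}\sum_t\bar h_pQ_p(1,t)\Gamma_{p,t}(p')=\sum_{\omega'\to p'}w_{\omega'}v_{\omega'}=\bar h_{p'}.$$

Consequently,

$$\mathcal F(Q^\tau)=\sum_p\big(H(Q_p)-\bar h_p\langle Q_p,g_p\rangle\big).$$

We bound the integral of each summand.

*Regret of an upper unit.* Let $p$ be at depth $d\le L-2$, and let $\omega\to p$. All off states have the same regret. Property 1 of Lemma A.2, inequality (5) and the substitution $\tau=q^dm_\omega\theta$ therefore give

$$\int_0^1v_\omega\langle Y_\omega,g_p\rangle\,d\tau\le q^d\langle\xi_\omega,g_p\rangle,$$

where the integrand is zero when $\omega$ is not alive. Summing with weights $w_\omega$ yields $\int_0^1\bar h_p\langle Q_p,g_p\rangle\,d\tau\le q^dT_p$.

*Entropy of an upper unit.* If $m_\omega>0$ and $\xi_\omega/m_\omega$ is not balanced, then $\beta m_\omega\le K_p$. So for $\tau\ge q^dK_p/\beta$, every alive chain ending at $p$ has a balanced law. For such $\tau$, property 3 and concavity of entropy give $H(Q_p)\ge\beta$. Entropy is non-negative for all other $\tau$, so

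$$\int_0^1H(Q_p)\,d\tau\ge\beta-q^dK_p.$$

Each upper unit thus contributes at least $\beta-q^{L-2}(K_p+T_p)$.

*A bottom unit.* Its summand equals $\log(2q)-\phi_p(\bar h_p)$. This is non-negative, so it is at least $1/q$ times itself. By (5) and monotonicity of $\phi_p$,

$$\int_0^1\phi_p(\bar h_p)\,d\tau\le\int_0^1\phi_p\Big(\sum_{\omega\to p}w_\omega\mathbf 1[m_\omega>\tau/k]\Big)d\tau\le k\,\widehat\phi_p.$$

The unit contributes at least $(\log(2q)-k\widehat\phi_p)/q=\beta-q^{L-2}\widehat\phi_p$.

Summing over all units and using $N\beta=H_0/q=q^{L-2}H_0/k$ proves the lemma. ∎

### A.5 Proof of Theorem 4.1

For fixed $L$ and $q$, the feasible set is an explicit polytope of polynomial size. The convex function $C$ can be evaluated to any precision in polynomial time, and its Lipschitz constant has polynomially many bits. The ellipsoid method [23] therefore finds a rational feasible $\xi$ within $1/2$ of the minimum. By Lemma A.3, $C(\xi)\le H_0-S+1/2$.

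Each chain contributes at most $q+1$ breakpoints in $\tau$, so all the $Q^\tau$ can be listed. Their values $\mathcal F(Q^\tau)$ are given by the formula in the proof of Lemma A.4. Let $Q$ be the best among them and the CNN's point mass, whose value is zero. Since $q^{L-2}\ge1$,

$$\mathcal F(Q)\ge\max\big\{0,\ q^{L-2}(H_0/k-C(\xi))\big\}\ge H_0/k-C(\xi)\ge S-(1-1/k)H_0-\tfrac12.$$

By (2), $Q$ solves task 3, and $\widehat\Phi=E^*+\mathcal F(Q)$ solves task 1. The remaining allowance of $1/2$ covers finite precision.

For task 2, output $\widehat\Phi_y-\widehat\Phi_{y'}+\log(\pi_y/\pi_{y'})$. Both evidence errors lie in $[0,\Delta]$, so their difference lies in $[-\Delta,\Delta]$. ∎

## Appendix B

This appendix proves Theorem 4.2. We first show that a covering problem with translation symmetry is hard, and then encode it in a DGM.

### B.1 Covering Problems and Quoted Results

Let $G$ be a set of size $k$. A *covering instance* has a finite ground set $X$ and a collection of variables $e$. Each variable has non-empty sets $X_{e,j}\subseteq X$, for $j\in G$, whose size does not depend on $j$. An assignment chooses $j_e\in G$ for every variable. Its *value* is the fraction of $X$ outside $\bigcup_eX_{e,j_e}$. Write $\operatorname{opt}$ for the largest value.

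In a *shift instance*, $G$ is an abelian group, $X=\mathcal C\times G$, and

$$X_{e,j}=\{(c,g+j):(c,g)\in X_{e,0}\}.$$

We use the following hypothesis and two theorems.

**UGC** ([14], in the equivalent regular form of [18]). For every $\zeta>0$ there is an $m$ for which the following problem is NP-hard. The input is a bipartite multigraph on $U\cup V$ in which all vertices of $U$ have the same degree. Each edge carries a permutation $\pi_{uv}$ of $[m]$. A labeling $\lambda:U\cup V\to[m]$ satisfies the edge if $\pi_{uv}(\lambda(v))=\lambda(u)$. One must distinguish instances where some labeling satisfies at least a fraction $1-\zeta$ of the edges from those where every labeling satisfies at most a fraction $\zeta$.

**Friedgut's junta theorem** (for product spaces, [24, §10.3]). For all $a,I,\gamma>0$ there is an integer $J\ge1$, independent of $m$, with the following property. Let $F:\Omega^m\to\{0,1\}$, where $\Omega$ is a finite probability space with all atoms of probability at least $a$. Suppose that

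$$\operatorname{Inf}(F):=\sum_i\Pr[\text{resampling coordinate }i\text{ changes }F]\le I.$$

Then, outside an event of probability at most $\gamma$, $F$ agrees with a Boolean function of at most $J$ coordinates.

**Hypergraph vertex cover** ([21, §1 and Lemmas 4.2–4.3], with weights removed by duplication). Fix $k\ge3$ and $\delta>0$. It is NP-hard to distinguish $k$-uniform hypergraphs with an independent set of relative size at least $1-1/(k-1)-\delta$ from those whose independent sets all have relative size at most $\delta$.

A hypergraph gives a covering instance with one variable per edge. The sets of that variable are the $k$ singletons of the edge. Then $\operatorname{opt}$ is the relative size of a largest independent set.

### B.2 Hardness of Shift Instances

**Lemma B.1.** *Assume the UGC. Fix an abelian group $G$ of order $k\ge2$ and a rational $\delta\in(0,1)$. It is NP-hard to distinguish shift instances with $\operatorname{opt}\ge1-1/k-\delta$ from those with $\operatorname{opt}\le\delta$.*

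*Proof.* **Parameters.** Put $\rho_0=\delta/2$. Choose an integer $D$ with $(1-\frac1{2k})^D\le\delta/4$, and put $\gamma=\min\{\frac1{2k},\frac{\delta}{4D}\}$. Take $J$ from the junta theorem with this $\gamma$, with $a=\rho_0/(2k)$, and with $I=4/(\rho_0\gamma)$. Start from a Unique Games instance with $\zeta=\delta/(4D^2J^2)$.

**Construction.** There is one variable $(v,o)$ for each $v\in V$ and each $o\in G^m$ with $o_1=0$. An assignment defines functions $f_v:G^m\to G$ by

$$f_v(o)=j_{(v,\,o-o_1\mathbf 1)}+o_1.$$

These are exactly the functions with $f_v(o+g\mathbf 1)=f_v(o)+g$ for all $g\in G$. In particular, each $f_v$ takes every value equally often.

Let $\Omega=G\cup\{*\}$. Let $\nu_\rho$ give mass $\rho$ to $*$ and mass $(1-\rho)/k$ to each element of $G$. For $w\in\Omega^m$, let $f_v[w]$ be the set of values of $f_v$ over all ways of filling the stars of $w$.

A random *test* $c$ chooses a uniform $u\in U$, independent uniform edges $(u,v_1),\dots,(u,v_D)$ at $u$, and $w\sim\nu_{\rho_0}^{m}$. It *sees* the set

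$$\bigcup_{i=1}^Df_{v_i}[w\circ\pi_{uv_i}]\subseteq G.$$

Every function value in this union is an expression $j_e+g$. For each such expression, put $(c,g)$ into $X_{e,0}$.

The test probabilities have a common denominator of polynomial size. We can thus take $\mathcal C$ to be a polynomial-size multiset of tests whose uniform distribution is the one above. Discard variables that occur in no test. The value of an assignment is now the expected fraction of $G$ that a test does not see.

**Completeness.** Suppose $\lambda$ satisfies a fraction at least $1-\zeta$ of the edges, and take $f_v(o)=o_{\lambda(v)}$. With probability at least $1-D\zeta-\rho_0\ge1-\delta$, all $D$ edges are satisfied and $w_{\lambda(u)}\ne*$. The test then sees only $w_{\lambda(u)}$. Hence $\operatorname{opt}\ge(1-\delta)(1-1/k)\ge1-1/k-\delta$.

**Soundness.** Suppose every labeling satisfies at most a fraction $\zeta$ of the edges. Fix an assignment and an element $g\in G$. We show that a test misses $g$ with probability at most $\delta$.

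Let $F_v(w)=\mathbf 1[g\in f_v[w]]$. Replacing a coordinate by a star cannot decrease $F_v$. Filling the stars uniformly at random produces a uniform point of $G^m$, so $\mathbb E_{\nu_\rho^m}F_v\ge1/k$ for every $\rho$.

Let $g'$ be uniform in $G$. Differentiating the product measure gives

$$\frac{d}{d\rho}\mathbb E_{\nu_\rho^m}F_v=\sum_i\Pr\big[F_v(w^{i\to*})\ne F_v(w^{i\to g'})\big]\ge\tfrac12\operatorname{Inf}(F_v).$$

The inequality holds because, if resampling coordinate $i$ changes $F_v$, then one of the two values differs from $F_v(w^{i\to*})$.

Average over the endpoint $v$ of a uniform edge. By the mean value theorem, some $\rho\in[\rho_0/2,\rho_0]$ satisfies $\mathbb E_v\operatorname{Inf}(F_v)\le4/\rho_0$. We analyze the test with this $\rho$. This suffices, because adding stars only enlarges the set that is seen.

Call $v$ *good* if $\operatorname{Inf}(F_v)\le I$. By Markov's inequality, $v$ is good with probability at least $1-\gamma$. For good $v$, let $\widetilde F_v$ be its junta approximation. It depends on a set $J_v$ of at most $J$ coordinates, which we may take to be non-empty. For all other $v$, put $J_v=\{1\}$.

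Consider the following random labeling. Each $v$ receives a uniform element of $J_v$. Each $u$ independently picks a uniform edge $(u,v')$ and receives a uniform element of $\pi_{uv'}(J_{v'})$. The expected fraction of satisfied edges is at most $\zeta$. So for two independent edges at a uniform $u$,

$$\Pr\big[\pi_{uv}(J_v)\cap\pi_{uv'}(J_{v'})\ne\emptyset\big]\le J^2\zeta.$$

Except with probability $D\gamma+D^2J^2\zeta\le\delta/2$, all $v_i$ in a test are therefore good and the sets $\pi_{uv_i}(J_{v_i})$ are pairwise disjoint. Fix such edges. The variables $\widetilde F_{v_i}(w\circ\pi_{uv_i})$ are then independent, and each equals one with probability at least $1/k-\gamma\ge1/(2k)$. So $g$ is missed with conditional probability at most

$$\big(1-\tfrac1{2k}\big)^D+D\gamma\le\delta/2.$$

The total probability of missing $g$ is at most $\delta$. ∎

### B.3 Encoding a Covering Instance in a DGM

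**Lemma B.2.** *Fix $\delta>0$. From covering instances $\mathcal I_1,\mathcal I_2$ with $k=q^{L-1}$, one can construct in polynomial time a non-negative DGM and an image $x$. The DGM has two equally weighted classes, zero biases and $\sigma=1$. It has a set of $N_0$ bottom units, called interior, with $N-N_0+2\le\delta N$. Moreover, $E_1^*=E_2^*$ and $\|h(0)\|\le1$ for all $y,z$. For each class $y$:*

1. *A path maximizes $E_y$ exactly when all units of positive intensity are on, and those in layer 1 use a designated translation $t^0$. Every other path has $R(z)\ge H_0$.*
2. *The upper states of a maximizer encode an assignment of $\mathcal I_y$, and every assignment occurs. Its value equals the fraction of interior units of intensity zero.*

*If $q=r^2$ and both inputs are shift instances over $G=\mathbb Z_n^2$ with $n=r^{L-1}$, the DGM can be taken to be convolutional.*

*Proof.* Duplicating all ground elements equally often does not change values. For shift instances, we duplicate the elements of $\mathcal C$. We may thus assume that the two instances have the same ground set, and that it is as large as needed. Their variables are kept disjoint. Let $n_{\rm var}$ be the total number of variables.

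**General instances.** Give each variable $e$ a complete $q$-ary tree of units in layers $L,\dots,2$. In layers above 2, translation $t$ sends a unit's intensity to its $t$-th child with weight one. The tree has $k$ pairs consisting of a layer-2 unit and a translation. Index these pairs by $j\in G$.

Layer 1 is $X$, and all its units are interior. The template of pair $j$ is the indicator vector of $X_{e,j}$. The image has one pixel, with value $A$ specified below, and $\Gamma_{p,t}=\mathbf 1[t=t^0]$ in layer 1. There are fewer than $kn_{\rm var}$ upper units, so it suffices to take $|X|\ge(kn_{\rm var}+2)/\delta$.

**Shift instances.** Layers $L,\dots,2$ have one channel per variable. Layer $L$ has spatial size $1\times1$, and layers above 2 use $1\times1$ identity filters. The successive translations in channel $e$ are the base-$r$ digits of a position $j_e\in\{0,\dots,n-1\}^2$. The layer-2 filter is placed with its corner at $j_e$.

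Layer 1 has one channel for each $c\in\mathcal C$. The layer-2 filter of channel $e$ has spatial size $Mn\times Mn$, for a constant $M$. Its entry in channel $c$ at offset $o$ is

$$\mathbf 1[(c,\,o\bmod n)\in X_{e,0}].$$

Layer 1 thus has side length $Mn+n-1$. Call $(c,i)$ interior if $i\in\{n,\dots,Mn-1\}^2$. Such a position lies inside every placement of the filter. It receives intensity from $e$ exactly when $(c,\,i\bmod n)\in X_{e,j_e}$. The interior therefore consists of $(M-1)^2$ copies of $X$.

We have

$$N_0=k(M-1)^2|\mathcal C|,\qquad N-N_0\le kn_{\rm var}+4Mk|\mathcal C|.$$

So $N-N_0+2\le\delta N$ holds once $|\mathcal C|\ge n_{\rm var}+2$ and $4M+1\le\delta(M-1)^2$.

All layer-1 filters are $1\times1$, equal one, and write to a single image channel. Put $t^0=(0,0)$. The image equals $A$ at pixels whose coordinates are both divisible by $r$, and is zero elsewhere.

**The score.** In either construction, each variable has a fixed number of ones in its layer-2 templates. Let $W_y$ be the sum of these numbers over the variables of $\mathcal I_y$. Let $\mu(y)$ equal $1/W_y$ on the top units of $\mathcal I_y$, and zero on the others. Put $A=qN\max(W_1,W_2)$.

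The total intensity in layer 1 is at most one, so $\|h(0)\|\le1$. The score is

$$E_y(z)=A\sum_{p\in\mathcal P(1)}h_p\,\mathbf 1[z_p=(1,t^0)]\le A. \tag{6}$$

Equality holds exactly under the condition in property 1. All intensities are multiples of $1/W_y$, so any other path loses at least $A/W_y\ge qN\ge H_0$. Property 2 follows from the constructions. ∎

### B.4 Proof of Theorem 4.2

For part (a), let $\kappa=1-1/k$ and use Lemma B.1 with $G=\mathbb Z_n^2$. For part (b), let $\kappa=1-1/(k-1)$ and use hypergraph vertex cover. We may assume that $\varepsilon<\kappa$ is rational. Put $\delta=\varepsilon/8$.

In both cases it is NP-hard to distinguish YES instances, with $\operatorname{opt}\ge\kappa-\delta$, from NO instances, with $\operatorname{opt}\le\delta$. Apply Lemma B.2, with $\mathcal I_1=\mathcal I_2$ when only one class is needed. For a fixed class, give path $z$ the weight $e^{-R(z)}$. The total weight is $e^S$.

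For $v\in[0,1]$, let $\mathcal B_v$ consist of all non-maximizers and all maximizers whose assignment has value at most $v$. The non-maximizers have total weight at most one. In a maximizer, an interior unit has $2q$ possible states if its intensity is zero, and one otherwise. Hence

$$\operatorname{weight}(\mathcal B_v)\le1+(2q)^{N-N_0+vN_0}\le e^{(v+\delta)H_0}. \tag{7}$$

An optimal assignment gives

$$e^S\ge(2q)^{\operatorname{opt}\cdot N_0}\ge e^{(\operatorname{opt}-\delta)H_0+1}. \tag{8}$$

In a NO instance, $\mathcal B_\delta$ contains all paths. It follows that

$$S\ge(\kappa-2\delta)H_0\ \text{ for YES instances},\qquad S\le2\delta H_0\ \text{ for NO instances}. \tag{9}$$

The gap $(\kappa-4\delta)H_0$ exceeds the allowed error $\Delta=(\kappa-8\delta)H_0$.

**Evidence.** The value $E^*=A$ is known. An interval of length $\Delta$ containing $S$ meets exactly one of the two ranges in (9), and so decides the instance.

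**Log-odds.** The log-odds equal $S_1-S_2$. If exactly one of $\mathcal I_1,\mathcal I_2$ is a YES instance, then the sign of an estimate with error at most $\Delta$ identifies it.

We now use the self-reduction argument of Selman [25]. Given a Boolean formula, set its first variable in both ways and reduce the two resulting formulas to $\mathcal I_1$ and $\mathcal I_2$. Keep the formula indicated by the sign of the estimate, breaking ties arbitrarily, and repeat. If the original formula is satisfiable, every retained formula is satisfiable. The process then ends with a satisfying assignment.

For these two tasks, a deterministic algorithm gives $\mathrm P=\mathrm{NP}$. A bounded-error randomized algorithm, after amplification, gives $\mathrm{NP}\subseteq\mathrm{BPP}$ and hence $\mathrm{NP}=\mathrm{RP}$.

**Sampling.** In a YES instance, (7) and (9) give $P(\mathcal B_\delta)\le e^{-(\kappa-4\delta)H_0}$. By data processing,

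$$\mathrm{KL}(Q\|P)\ge Q(\mathcal B_\delta)(\kappa-4\delta)H_0-\log2.$$

Since $\delta N\ge2$, we have $\log2\le\delta H_0$. Thus $\mathrm{KL}(Q\|P)\le\Delta$ implies

$$Q(\mathcal B_\delta)\le\frac{\kappa-7\delta}{\kappa-4\delta}\le1-3\delta.$$

With probability at least $3\delta$, a sample therefore encodes an assignment of value greater than $\delta$. This can be checked in polynomial time and never happens for a NO instance. Hence $\mathrm{NP}=\mathrm{RP}$. This proves parts (a) and (b).

**The Gaussian term.** Since $\|h(0)\|\le1$ and $\sigma=1$, restoring this term multiplies every weight by a factor in $[e^{-1/2},1]$. The upper bound (7) is preserved, and the extra $1$ in the exponent of (8) absorbs the loss. So (9) and all three arguments remain valid.

**The prior.** Set $x=0$ and give every bottom unit the bias $b_{p,t}=A\,\mathbf 1[t=t^0]$. The score is again (6), so the arguments for evidence and sampling apply to the prior. This proves part (c). ∎
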